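\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\begin{document}

\title{\textbf{Uniqueness and Non-uniqueness of Stationary States in Infinite Generalized Jackson Networks}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study underloaded open networks on countable graphs, with general service times of finite mean and with finite maximal inflow to every node. In the mean-field limit, every initial state is forgotten along a set of times of density one if and only if the non-linear traffic equation has a unique solution. Under a stronger condition, which is equivalent to it for uniformly regular service times, the convergence holds along all times. This contains a theorem of Rybko and Shlosman. We then remove the mean-field limit. Under uniform bounds on the service times and summability conditions on the routing, an infinite network whose nodes all carry traffic has a unique stationary distribution, which attracts every initial state. Some additional hypothesis is necessary here: we construct an acyclic network with two stationary distributions whose mean-field limit forgets every initial state.

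\textbf{Keywords:} Generalized Jackson Networks, Poisson Hypothesis, traffic equation, uniqueness of the stationary distribution, phase transition.
\end{abstract}

\section{Introduction}

Our subject is the long-time behavior of open queuing networks with countably many servers. Customers enter in Poisson flows, move according to a matrix $P$, and receive independent service times whose law depends on the server. For exponential laws this is a Jackson Network (JN), and for general laws a Generalized Jackson Network (GJN). The network will always be underloaded, and we ask whether it forgets its initial state.

An infinite network has two ways to remember. Remote queues may be so long that they feed the rest of the network forever, and then the flow rates are too high. Or the rates may be correct, while the remote part dictates the pattern in which the customers come. In the mean-field limit all inflows are Poisson, so only their intensities matter. In the network itself, as we will see, the second kind of memory does occur.

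For finite GJN see Baccelli and Foss \cite{BF}. For infinite JN with double semi-stochastic $P$, Kelbert, Kontsevich and Rybko \cite{KKR} found the uniqueness condition $eP^n\to0$, where $e=(1,1,\dots)$. Rybko and Shlosman \cite{RS} noted that no such conditions were known for infinite GJN, and treated their mean-field limits, the Non-Linear Markov Processes (NLMP). Their main result \cite[Theorem 9]{RS} is the Strong Poisson Hypothesis (PH): all the rates converge to limits which do not depend on the initial state. It requires $eP^n\to0$ and service times with smooth positive densities, uniformly bounded hazard rates and moments of order $2+\delta$. Closed mean-field networks are treated in \cite{RS1,PRSV}. The failures of PH in \cite{RS2,RSV2} concern closed or multiclass networks. An infinite JN may have several stationary states, corresponding to different solutions of the traffic equation; see e.g. \cite{MPW}.

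We prove three results. Throughout, no finite set of nodes traps the customers, and the inflow to a node remains finite even if all the servers are saturated.

Theorem \ref{MF} gives an exact criterion for the NLMP, for arbitrary service laws with finite means. Convergence to equilibrium along a set of times of density one, from every initial state, is equivalent to the uniqueness of the solution of the non-linear traffic equation. A stronger condition gives convergence along all times, and under a mild uniformity of the service laws the two conditions coincide. The theorem of \cite{RS} is a special case.

Theorem \ref{UN} concerns the infinite GJN itself, with no mean-field limit. It gives existence, uniqueness and convergence from every initial state. We assume that all the nodes carry traffic, that the second moments of the service times and the column sums of $P$ are bounded, that the service times do not concentrate at zero, and that a summability condition holds. If the loads are bounded away from $1$, the last condition holds once $eP^n\to0$ uniformly. For double semi-stochastic $P$ it is enough that $\sum_n n^{1+\delta}eP^n<\infty$ pointwise.

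Theorem \ref{PT} shows that the mean-field criterion does not suffice for the network itself. We construct an acyclic single-class network which satisfies the Strong PH and nevertheless has two stationary states with the same flow rates. Its degrees and service times are unbounded. We do not settle whether pointwise convergence $eP^n\to0$ alone implies uniqueness for uniformly regular GJN.

\section{Mean-field systems}

\subsection{Markov chain}

Let $I$ be a countable set of nodes and $P=\{p_{ij}\}$ a substochastic matrix on $I$. The defect $1-\sum_jp_{ij}$ is the probability of leaving the network from $i$. Put $G=\sum_{n\ge0}P^n$, and let $P_K$ be the restriction of $P$ to $K\subset I$. The network is open in the sense that
\begin{equation}
P_K^n\to0\quad\text{for every finite }K. \label{open}
\end{equation}
Rates are row vectors, so $(dP)_j=\sum_id_ip_{ij}$. Inequalities, limits and minima $\wedge$ of vectors are taken coordinate-wise. The matrix $P$ is double semi-stochastic if $eP\le e$.

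\subsection{The servers network}

Node $i$ is a FIFO server with an external Poisson inflow of rate $v_i\geq 0$. Its service time $\eta_i>0$ has finite mean $m_i=1/\mu_i$. Let $H_i(t)$ be the number of renewals in $(0,t]$ for the gaps $\eta_i$, and put
\[
u_i=1+\E H_i(1).
\]
By Wald's identity $u_i\ge\mu_i$. The number of services which start at $i$ in a closed interval of length $h$ is stochastically dominated by $1+H_i(h)$, and so is the number of those which end there. Moreover,
\begin{equation}
1+\E H_i(h)\le u_i(1+h). \label{ren}
\end{equation}
We always assume that
\begin{equation}
\lambda:=vG<\mu,\qquad uP<\infty, \label{stand}
\end{equation}
and we write $\rho_i=\lambda_im_i<1$ for the loads.

The state of a server is a pair $(q,r)$, the queue length and the remaining service time. It lies in $\Omega=\{(0,0)\}\sqcup(\{1,2,\dots\}\times(0,\infty))$. Thus every queue is finite, but no bound on the growth of the queues over $I$ is imposed. For an integer vector $n$, the \emph{fresh state} $n$ is the random state obtained by putting $n_i$ customers at each empty server $i$ at time $0$.

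Our conditions on the traffic are the following.
\begin{itemize}
\item[(T)] If $0\le d\le dP$ and $d\le\mu-\lambda$, then $d=0$.
\item[(T$'$)] If $0\le d\le dP$ and $d_i\le(1-\rho_i)u_i$ for all $i$, then $d=0$.
\end{itemize}
Since $(1-\rho_i)u_i=m_iu_i(\mu_i-\lambda_i)$, condition (T$'$) implies (T), and they are equivalent if $\sup_im_iu_i<\infty$. This is so, for example, when the means are bounded and $\inf_i\Pr(\eta_i>h)>0$ for some $h>0$.

Condition (T) says that $\lambda$ is the only non-negative solution of the traffic equation of Goodman and Massey \cite{GM},
\[
\theta=\mu\wedge(v+\theta P).
\]
Indeed, iterating from $0$ shows that every solution satisfies $\theta\ge\lambda$, and then $d=\theta-\lambda$ is as in (T). Conversely, if $d$ is as in (T), then the iterations started from $\lambda+d$ increase to a solution.

\subsection{Non-Linear Markov Process}

In the mean-field network each node is replaced by $N$ copies, and a customer sent to $j$ picks a copy uniformly. The limit $N\to\infty$ is discussed in \cite{RS,BRS}. We work directly with the limiting object, which makes sense for all service laws.

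An \emph{NLMP} with initial laws $\varkappa_i$ on $\Omega$ is a family of non-decreasing right-continuous functions $\alpha_i,\beta_i$, vanishing at $0$, with two properties. First, $\beta_i(t)$ is the mean number of departures in $(0,t]$ from the server $i$, started from $\varkappa_i$ and fed by an independent Poisson flow with mean function $\alpha_i$. Second,
\begin{equation}
\alpha_j(t)=v_jt+\sum_i\beta_i(t)p_{ij}. \label{bal}
\end{equation}
We write $\alpha(s,t]=\alpha(t)-\alpha(s)$.

An NLMP exists for all $\varkappa_i$. Represent the input as $\Pi(\alpha_i(t))$, with $\Pi$ a unit Poisson process. This shows that $\beta_i$ is monotone in $\alpha_i$. So the iterations started from $\beta=0$ increase, and they are bounded by (\ref{ren}), (\ref{stand}). The arrival and departure times converge a.s., and the right-continuous version of the limit is an NLMP. We will not need its uniqueness.

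\subsection{Strong PH}

Let $\nu_i$ be the stationary law of the server $i$ under Poisson input of constant rate $\lambda_i$. We say that the \emph{Strong PH} holds if for every NLMP, with any initial laws, the state of each node $i$ converges weakly to $\nu_i$, and
\begin{equation}
\alpha_i(t,t+h]\to\lambda_ih,\qquad\beta_i(t,t+h]\to\lambda_ih\qquad(t\to\infty) \label{flat}
\end{equation}
for every $h>0$.

\begin{theorem}\label{MF}
Under (\ref{open}) and (\ref{stand}) the following are equivalent:
\begin{enumerate}
\item condition (T);
\item for every NLMP there is a set of times of density one along which the state of each node $i$ converges weakly to $\nu_i$;
\item for every NLMP and every $i$ we have $\beta_i(t)/t\to\lambda_i$.
\end{enumerate}
Condition (T$'$) implies the Strong PH. In particular, if $\sup_im_iu_i<\infty$, then the Strong PH is equivalent to (T).
\end{theorem}

Let us first explain why this contains Theorem 9 of \cite{RS}. There $P$ is irreducible and $eP^n\to0$. This gives (\ref{open}), and also $eP<\infty$, because $(eP^{n+1})_j\ge(eP)_j(P^n)_{jj}$. The hazard rates are uniformly bounded, so $u\le Ce$. Hence any $d$ as in (T$'$) satisfies $d\le CeP^n\to0$. Finally, the density of $\beta_i$ is the mean hazard rate of the current service. In \cite{RS} the hazard rate is bounded and Lipschitz, and an arrival or a departure in time $s$ has probability $O(s)$, so this density is Lipschitz. By (\ref{flat}) it converges to $\lambda_i$, and by (\ref{bal}) so does the density of $\alpha_i$.

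The hypothesis on $P$ is also weaker than in \cite{RS}. Take servers $c_0,c_1,\dots$, and between $c_{n+1}$ and $c_n$ put a layer of $3^n$ servers, all with the same service law. A customer leaving $c_{n+1}$ exits with probability $1/2$, and otherwise goes to $c_n$ through a random server of the layer. Then (T$'$) holds, since $d_{c_n}\le d_{c_{n+1}}/2$, while $(eP^{2n+1})_{c_0}=(3/2)^n$. In the setting of \cite{KKR}, on the other hand, the old condition is necessary.

\begin{corollary}
Let $P$ be double semi-stochastic, and let $m_i$ and $u_i$ be bounded. Under (\ref{open}) and (\ref{stand}), the Strong PH holds if and only if $eP^n\to0$.
\end{corollary}

\begin{proof}
Sufficiency was shown above. Suppose that the decreasing limit $\lambda^*=\lim eP^n$ is not zero. Then $\lambda^*=\lambda^*P\le e$. With $c=\inf_i\mu_i>0$, the vector $d=(c\lambda^*-\lambda)^+$ satisfies $d\le dP$ and $d\le\mu-\lambda$. It is not zero, since otherwise $c\lambda^*\le\lambda P^n\to0$. So (T) fails.
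\end{proof}

The proof of Theorem \ref{MF} rests on four facts about one server. The second is a form of the self-averaging property of \cite{RS1,RSV1}. We borrow from \cite{RSV1} the idea of shifting the underlying Poisson process. We combine it with the observation of \cite{CT} that a monotone map which commutes with adding constants is non-expansive. No averaging kernel is then needed, and hence no smoothness.

\begin{claim}\label{one}
A server with mean service time $1/\mu$ has a random initial state and an independent Poisson input with mean function $\alpha$. Let $\beta$ and $\gamma$ be the mean functions of departures and of service starts. Write $\Psi\alpha$ for $\beta$ when the initial state is empty.

(a) If $c\ge0$ and $\alpha\le\alpha'+c$ on $[0,t]$, then $\Psi\alpha\le\Psi\alpha'+c$ on $[0,t]$.

(b) If $\limsup\alpha(t)/t<\mu$, then for every $h$ all limit points of $\beta(t,t+h]$ and of $\gamma(t,t+h]$ lie between $\liminf\alpha(t,t+h]$ and $\limsup\alpha(t,t+h]$.

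(c) We have $\beta(t)=\mu\int_0^t\Pr(q(s)>0)\,ds+o(t)$, and
\[
\liminf\beta(t)/t\ge\mu\wedge\liminf\alpha(t)/t.
\]

(d) Suppose $\limsup\alpha(t,t+h_0]<\mu h_0$ for some $h_0$. If $t_n\to\infty$ and $\alpha(t_n-h,t_n]\to ah$ for all rational $h>0$, then the state at time $t_n$ converges weakly to the stationary law for the input rate $a$.
\end{claim}

\begin{proof}
Attach the service times to the points $y$ of a unit Poisson process $\Pi$. The customer $y$ arrives when $\alpha$ reaches $y$.

(a) Feed a second server with the customers $y>c$ only, the customer $y$ arriving when $\alpha'+c$ reaches $y$. Its input is Poisson with mean function $\alpha'$. Up to time $t$, each $y>c$ comes to the second server no later than to the first, and so leaves it no later. The mean number of the other customers is $c$.

(b) By the law of large numbers the server a.s. becomes empty after any given time $t_0$. From then on it coincides with the server started empty at $t_0$. The counts in windows of length $h$ are uniformly integrable. So we may suppose that the server starts empty, and that the bound on $\alpha(t,t+h]$ holds for all $t\ge0$.

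If $\alpha(t,t+h]\le c$, then (a) with $\alpha'(t)=\alpha((t-h)^+)$ gives $\beta(t,t+h]\le c$.

Let $\alpha(t,t+h]\ge c$. Consider three servers with departure counts $D^1,D^2,D^3$. The first is the given one, advanced in time by $h$. The second receives each $y>c$ when $\alpha+c$ reaches $y$. The third has the input of the second, together with the customers $y\le c$ at time $0$. Every customer comes to the first server no later than to the third, so $D^1\ge D^3$. If $w$ is the total work of the customers $y\le c$, then
\[
0\le\Pi(c)+D^2(t)-D^3(t)\le\Pi(c)+D^2(t)-D^2(t-w).
\]
The middle term vanishes once the third server has emptied. The right side is uniformly integrable, because $w$ has finite mean and is independent of $D^2$. Since $\E D^1(t)=\beta(t+h)$ and $\E D^2(t)=\beta(t)$, we get $\liminf\beta(t,t+h]\ge c$. All these comparisons hold for the starting times too.

(c) The number of departures is $D(t)=\tilde H(B(t))$, where $B$ is the cumulative busy time and $\tilde H$ is a delayed renewal process. We have $\sup_{s\le t}|\tilde H(s)-\mu s|=o(t)$ a.s. and in $L^1$, which gives the first statement. Let $s$ be the supremum of the idle moments in $[0,t]$, or $0$ if there are none. Then $D(t)$ is at least the number of arrivals before $s$ plus $\mu(t-s)-o(t)$. Now use the law of large numbers and Fatou's lemma.

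(d) There are $a'<\mu$ and $C$ such that the mean input in any closed interval of length $s$ is at most $a's+C$. Suppose the server is busy throughout $[t-T,t]$. Then either it has never been empty, or for some $s\ge T$ the work brought in $[t-s,t]$ is at least $s$. By the law of large numbers, the first event has small probability for large $t$, and the second for large $T$, uniformly in $t$. Outside these events the state at $t$ is that of the server started empty at $t-T$. For fixed $T$ the input on $(t_n-T,t_n]$ converges to the Poisson flow of rate $a$, and the final state is a.s. continuous in the arrival times. It remains to let $T\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{MF}]
\emph{1 implies 2.} Let $\beta_i^+(h)$ and $\beta_i^-(h)$ be the upper and lower limits of $\beta_i(t,t+h]$, and define $\alpha_i^\pm(h)$ likewise. By subadditivity the limits
\[
\theta=\lim_{h\to\infty}\beta^+(h)/h,\qquad a=\lim_{h\to\infty}\alpha^+(h)/h
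\]
exist, and $\theta\le\mu$ by the elementary renewal theorem. From (\ref{ren})--(\ref{bal}) and dominated convergence, $a\le v+\theta P$. Also $\theta_j\le a_j$: this follows from Claim \ref{one}(b) if $a_j<\mu_j$, and is trivial otherwise. Thus $d=(\theta-\lambda)^+$ is as in (T). Hence $\theta\le\lambda$ and $a\le\lambda<\mu$.

Claim \ref{one}(b) now applies at every node, and gives
\[
\beta^-(h)\ge\alpha^-(h)\ge vh+\beta^-(h)P.
\]
By iteration,
\begin{equation}
\beta^-(h)\ge\alpha^-(h)\ge\lambda h. \label{low}
\end{equation}
So the function $\alpha_i(t-h,t]-\lambda_ih$ has a non-negative lower limit. Its time averages have a non-positive upper limit, since $a\le\lambda$. Therefore its absolute value tends to $0$ in the Ces\`aro sense. A diagonal argument gives one set of density one along which it tends to $0$ for all $i$ and all rational $h$. Apply Claim \ref{one}(d).

\emph{2 implies 3.} This follows from Claim \ref{one}(c), since $\nu_i(q>0)=\rho_i$.

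\emph{3 implies 1.} Let $d\ne0$ violate (T), and put $\theta=\lambda+d$, so that $\theta\le\mu\wedge(v+\theta P)$. Fix $j$ and $c$ with $\lambda_j<c<\theta_j$, and a finite set $K\ni j$. For $L\le\infty$ define functions $\beta^{l,L}_k$, $l\geq 0$, as follows. For $k\notin K$ put $\beta_k^{l,L}(t)=\E(H_k(t)\wedge L)$. For $k\in K$ put $\beta_k^{0,L}=0$ and
\[
\beta_k^{l+1,L}=\Psi_k\bigl(v_kt+(\beta^{l,L}P)_k\bigr).
\]
By monotonicity, every NLMP started from a fresh state with at least $L$ customers at each node outside $K$ dominates all $\beta^{l,L}$.

The vectors $x^l=\liminf\beta^{l,\infty}(t)/t$ increase to a limit $x$. It equals $\mu$ outside $K$, and by Claim \ref{one}(c) it satisfies $x\ge\mu\wedge(v+xP)$ on $K$. So $z=(\theta-x)^+$ is supported on $K$ and $z\le zP$, whence $z=0$ by (\ref{open}). Thus for some $l$ and all large $t$ we have $\beta^{l,\infty}_j(t)>ct$. Fix such a $t$. By (\ref{stand}) and $l$ applications of Claim \ref{one}(a), also $\beta^{l,L}_j(t)>ct$ for some finite $L$.

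Do this for sets $K_s\uparrow I$, obtaining times $t_s\ge s$ and numbers $L_s$. The fresh state $n_k=\sum_sL_s\one\{k\notin K_s\}$ has finite queues. Any NLMP started from it has $\beta_j(t_s)>ct_s$ for all $s$, so property 3 fails.

\emph{(T$'$) implies the Strong PH.} Since (T) holds, we may use the first part of the proof. Take $h=1/2$ and $d=\beta^+(h)-\lambda h$. By (\ref{low}) and Claim \ref{one}(b), $0\le d\le dP$. We show that $d_i\le(1-\rho_i)u_i$.

Choose $t_n\to\infty$ such that $\beta_i(t_n,t_n+h]\to\beta_i^+(h)$, and such that the measures $d\gamma_i(t_n+\cdot)$ converge vaguely on $\mathbb R$. By (\ref{low}) and Claim \ref{one}(b), the limit has the form $\lambda_i\,dt+\chi$ with a measure $\chi\ge0$. Let $\bar F(s)=\Pr(\eta_i>s)\one\{s\ge0\}$. The convolution $(d\gamma_i*\bar F)(t)$ is at most the probability that the server is busy at $t$, so it is at most $1$. In the limit,
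\[
\chi*\bar F\le1-\rho_i\quad\text{a.e.}
\]
Let $U$ be the renewal measure of $\eta_i$, including its atom at $0$, restricted to $[0,1]$. Its mass is $u_i$, and $\bar F*U\ge\one_{[0,1]}$. Hence $\chi[t-1,t]\le(1-\rho_i)u_i$ for a.e. $t$, and so the same bound holds for every closed interval of length $h$. Finally,
\[
\beta_i(t_n,t_n+h]=\E\,\gamma_i(t_n-\eta_i,t_n+h-\eta_i]+o(1),
\]
where $o(1)$ comes from the initial service. By (\ref{ren}) and Fatou's lemma, the limit is at most $\lambda_ih+(1-\rho_i)u_i$.

Therefore $d=0$. Together with (\ref{low}), this gives (\ref{flat}) for $\beta$ when $h$ is a multiple of $1/2$. For other $h$, apply (\ref{low}) to a complementary window. The relation for $\alpha$ follows from (\ref{bal}), and the convergence of the states from Claim \ref{one}(d).
\end{proof}

\section{Systems without mean field}

\subsection{The servers network}

We now consider the GJN itself, a process $X(t)=(Q_k(t),r_k(t))_{k\in I}$ on $\Omega^I$ with the product topology. Services in progress at time $0$ are called \emph{initial}, and all the others \emph{new}. Each server $k$ has an iid list of pairs $(\sigma_{k,l},\vartheta_{k,l})$, $l\ge1$. They are the duration of its $l$-th new service and the (independent) destination after it. The destination after the initial service is $\vartheta_{k,0}$.

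We construct the process in the manner of Harris \cite{H}. Fix $h>0$, and draw an arrow $k\to j$ if $\vartheta_{k,l}=j$ for some $l\ge1$ with $\sigma_{k,1}+\dots+\sigma_{k,l}\le h$. Call the network \emph{local} if, for some $h$, every node a.s. has finitely many ancestors along the arrows.

In a local network take a finite set together with all its ancestors. During $[0,h]$ the other nodes can send to it only the customers of their initial services. These come at known times, and by (\ref{stand}) they are finitely many. This defines $X$ on $[0,h]$, and the evolution of a node involves only a finite random set of nodes, which does not depend on the initial state. As in a finite network, the unused entries are again iid and independent of the past, so we can repeat the step.

The \emph{restriction} to $K$ is the finite network on $K$ in which the customers leaving $K$ are lost. Giving the network and its restriction common new lists at the times $0,h,2h,\dots$, we obtain the following property.
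\begin{itemize}
\item[(L)] Given a finite set $A$, a time $T$ and $\varepsilon>0$, for all large enough finite $K$ and all initial states the network and its restriction to $K$ can be coupled to agree on $A\times[0,T]$ with probability at least $1-\varepsilon$.
\end{itemize}
In particular $X$ is Markov. Let $\mathcal P_t$ be its semigroup.

We will use the monotonicity of networks with lists attached to the servers (see \cite{BF}) in the following form. Let $X$ and $Y$ be finite networks on the same nodes. The customers of $X$ are white or black, and may change color. A new service is white if its customer is white when it starts. The white services at $k$ use the successive entries of the list of $Y$ at $k$. The other new services use independent lists. If the coloring depends only on the past, $X$ has the correct law.

The \emph{supply} of $j$ in $Y$ counts the customers who wait at $j$ initially, or come there from outside or from an initial service. The supply of $j$ in $X$ counts the white customers who appear at $j$ otherwise than by completing a white service.

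\begin{claim}\label{col}
Suppose that the supply of each $j$ in $X$ never exceeds that in $Y$, and that no white service starts at $j$ before the initial service of $Y$ at $j$ is over. Then the $l$-th white service at $j$ ends no earlier than the $l$-th new service at $j$ in $Y$.
\end{claim}

\begin{proof}
Use induction on the starting times. If the $l$-th white service at $j$ starts at time $t$, then $l$ white customers have appeared at $j$ by that time. By the hypotheses and induction, by time $t$ the node $j$ of $Y$ has received $l$ customers for new services, and has finished the preceding service. So its $l$-th new service, which has the same duration, starts by time $t$.
\end{proof}

\begin{claim}\label{inv}
In a local network let $\pi_n\to\pi$ weakly. Suppose that $\pi_n(\mathcal P_t\varphi)-\pi_n(\varphi)\to0$ for all $t$ and all bounded continuous $\varphi$ depending on finitely many nodes. Then $\pi$ is stationary.
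\end{claim}

\begin{proof}
Consider a finite restriction with fixed lists. If the initial remaining times change by at most $\varepsilon$, then every arrival and departure moves by at most $\varepsilon$. This follows by comparing, through Claim \ref{col}, with the evolution shifted by $\varepsilon$. Hence $X(t)$ is continuous in the initial state, unless some event happens exactly at $t$. Under $\pi$ this has positive probability for only countably many $t$. Taking a sequence of restrictions and using (L), we get $\pi\mathcal P_t=\pi$ for all $t$ outside a countable set. Every $t>0$ is a sum of two such times.
\end{proof}

\subsection{One stationary state}

Here we impose the uniform bounds
\begin{equation}
\sup_j\sum_kp_{kj}<\infty,\qquad\sup_i\E\eta_i^2<\infty,\qquad\lim_{h\to0}\sup_i\Pr(\eta_i\le h)=0. \label{reg}
\end{equation}
They allow lattice and deterministic service times. They imply that $m_i,\mu_i,u_i$ are bounded. They also imply locality. Indeed, for small $h$ the mean number of arrows into any node is at most $1/2$. Arrows out of different nodes are independent, so the mean number of self-avoiding paths of length $n$ ending at a given node is at most $2^{-n}$.

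\begin{theorem}\label{UN}
Suppose that (\ref{reg}) holds, that all $\lambda_i>0$, and that there is a vector $b$ with positive entries such that for every $i$
\begin{equation}
\lambda_i+(bG)_i<\mu_i,\qquad\sum_k\frac{G_{ki}}{b_k}<\infty. \label{sum}
\end{equation}
Then the GJN has exactly one stationary distribution $\pi$ on $\Omega^I$, and the law of $X(t)$ converges weakly to $\pi$ from every initial state.
\end{theorem}

The number $b_k$ is an extra inflow which the network could bear at $k$. The hypotheses are preserved when each node is replaced by $N$ copies, so the theorem also covers the mean-field networks for every finite $N$.

\begin{corollary}
Suppose that (\ref{reg}) holds, all $\lambda_i>0$, and $\sup_i\rho_i<1$. The conclusion of Theorem \ref{UN} holds in each of the following cases:
\begin{enumerate}
\item $eP^n\to0$ uniformly;
\item $P$ is double semi-stochastic, and $\sum_nn^{1+\delta}(eP^n)_i<\infty$ for some $\delta>0$ and all $i$.
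\end{enumerate}
\end{corollary}

\begin{proof}
Note that $\inf_i(\mu_i-\lambda_i)>0$. In the first case $eG$ is bounded, and a small constant vector $b$ works.

In the second case let $\zeta$ be the lifetime of the dual chain $X^*$, with transition probabilities $p^*_{ik}=p_{ki}$. Then $\Pr_i(\zeta>n)=(eP^n)_i$, so $\E_i\zeta^{2+\delta}<\infty$. The vector $\ell_i=\E_i\zeta$ satisfies $\ell P=\ell-e$. For the concave function $\phi(x)=1-(1+x)^{-\delta}$, Jensen's inequality gives
\[
\sum_k\phi(\ell_k)p_{ki}\le\phi(\ell_i-1)\le\phi(\ell_i)-\phi'(\ell_i).
\]
So $b_k=c\phi'(\ell_k)$ satisfies $bG\le ce$, and we take $c$ small. By Jensen's inequality again,
\[
\sum_kG_{ki}/b_k\le C\,\E_i\sum_{n<\zeta}\ell_{X_n^*}^{1+\delta}\le C\,\E_i\zeta^{2+\delta}.
\]
\end{proof}

The idea of the proof of Theorem \ref{UN} is as follows. Queue lengths in a GJN are not monotone in the initial state, but the mean amount of work still to be done is. We bound this amount, and we show that its excess over the empty start controls the local distributions. Below $C$ denotes constants which do not depend on the node, the time or the initial state. Note that $b\le Ce$, so (\ref{sum}) gives $eG<\infty$.

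The first step compares the network with one-dimensional reflected processes. For finite fluid networks this idea is due to Kella and Whitt \cite{KW}.

\begin{claim}\label{apr}
For every initial state there are processes $Z_k(t)\ge0$ with $\E Z_k(t)\le C/b_k$ which have the following property. If a column vector $w\ge0$ satisfies $Pw\le w$, and $\Lambda$ is finite, then a.s. for all large $t$
\begin{equation}
\sum_{k\in\Lambda}Q_k(t)w_k\le\sum_kZ_k(t)w_k. \label{dom}
\end{equation}
For the empty initial state (\ref{dom}) holds for all $t$.
\end{claim}

\begin{proof}
\emph{The noise.} Let $S_k(t)$ count the new services started at $k$, let $B_k(t)$ be the time spent on them, and let $R_k(t)$ be the remaining time of the current new service, or $0$ if there is none. Let $D_k(t)$ count the departures from $k$, and $D_{kj}(t)$ those sent to $j$. Let $A_j(t)$ count the external arrivals. Since $|D_k-S_k|\le1$,
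\[
D_k=\mu_kB_k+\sum_{l\le S_k}(1-\mu_k\sigma_{k,l})+\epsilon_k,\qquad|\epsilon_k|\le1+\mu_kR_k.
\]
Therefore
\begin{equation}
Q_j(t)=Q_j(0)+v_jt+\sum_k(p_{kj}-\delta_{kj})\mu_kB_k(t)+\xi_j(t), \label{Q}
\end{equation}
where $\xi_j=\mathcal M_j+\mathcal E_j$, $\ \mathcal E_j=\sum_k(p_{kj}-\delta_{kj})\epsilon_k$, and
\[
\mathcal M_j=A_j-v_jt+\sum_k(D_{kj}-p_{kj}D_k)+\sum_k(p_{kj}-\delta_{kj})\sum_{l\le S_k}(1-\mu_k\sigma_{k,l}).
\]
Reveal the duration of a service at its start, and the destination at its end. Then $\mathcal M_j$ is a martingale. Put
\[
Z_j(t)=\sup_{0\le s\le t}\bigl[\xi_j(t)-\xi_j(s)-b_j(t-s)/2\bigr].
\]

\emph{The mean of $Z_j$.} Let $a=b_j/6$, and let $O_n$ be the oscillation of $\mathcal M_j$ on $[(t-n-1)^+,t-n]$, for integers $0\le n\le t$. Then
\begin{align}
Z_j(t)\le{}&\max_n\bigl[\mathcal M_j(t)-\mathcal M_j(t-n)-an\bigr]+\sum_n(O_n-an)^+\nonumber\\
&+2\sup_{s\le t}\bigl[|\mathcal E_j(s)|-a(t-s)\bigr]. \label{three}
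\end{align}
Let $\hat n_k=\min\{n:\sigma_{k,1}+\dots+\sigma_{k,n}>1\}$. Given the past, the oscillation of $\mathcal M_j$ over the next unit of time is stochastically dominated by
\[
\Xi=A_j(1)+v_j+\sum_k\sum_{l=0}^{\hat n_k}\bigl(\one\{\vartheta_{k,l}=j\}+p_{kj}\bigr)+\sum_k(p_{kj}+\delta_{kj})\sum_{l=1}^{\hat n_k}(1+\mu_k\sigma_{k,l}).
\]
By (\ref{reg}) we have $\E\hat n_k^2\le C$, and by Wald's identity $\E\sigma_{k,\hat n_k}^2\le u_k\E\eta_k^2\le C$. The sums $\sum_{l\le\hat n_k}\one\{\vartheta_{k,l}=j\}$ are independent for different $k$, with second moments at most $Cp_{kj}$. Hence $\E\Xi^2\le C$, and the second term of (\ref{three}) has mean at most $C/a$.

The first term is obtained by iterating $z\mapsto(z+d-a)^+$ from $0$ along the unit increments $d$ of $\mathcal M_j$. For convex $\phi$, symmetrization gives, conditionally on the past,
\[
\E\phi(z+d)\le\tfrac12\E\bigl[\phi(z+2|d|)+\phi(z-2|d|)\bigr]\le\tfrac12\E\bigl[\phi(z+2\Xi)+\phi(z-2\Xi)\bigr].
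\]
By backward induction, the mean of the first term is therefore at most the mean supremum of the random walk with steps $\pm2\Xi-a$, the signs being fair. Kingman's inequality \cite{K} bounds the mean supremum by the variance of a step divided by $2a$. This is at most $C/a$.

For the third term, the coefficients $(p_{kj}+\delta_{kj})\mu_k$ of the $R_k$ have a bounded sum. So it suffices to estimate $\sup_s[R_k(s)-a'(t-s)]$, where $a'\le1$ is a small fixed multiple of $a$. This supremum is at most the sum of $(\sigma-a'(t-s))^+$ over the new services at $k$, where $\sigma$ is the duration and $s\le t$ the starting time. The mean of that sum is at most $u_k\sum_{n\ge0}\E(\eta_k-a'n)^+\le C/a$. Thus $\E Z_j(t)\le C/b_j$.

\emph{A finite set which stays underloaded when its exterior is saturated.} Put $c=\mu-\lambda-bG>0$, and take a finite set $K$. Iterating downwards from $c$, we find $d\geq0$ with $d=c$ outside $K$ and $d=c\wedge dP$ on $K$. Then $d\le c\one_{K^c}+dP$ and $dP^n\to0$, so $d_i\le C\sum_{k\notin K}G_{ki}$. Hence for large $K$ the finite set $\Lambda'=\{i:d_i<c_i\}$ contains $\Lambda$. The vector $\theta=\lambda+bG+d$ satisfies
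\[
\theta=\mu\ \text{ outside }\Lambda',\qquad\theta=v+b+\theta P<\mu\ \text{ on }\Lambda'.
\]

\emph{Comparison.} Let $t_0$ be the largest initial remaining time in $\Lambda'$, and put $P'=P_{\Lambda'}$. For $t\ge t_0$ let $y_k(t)=\theta_k(t-t_0)-\mu_k(B_k(t)-B_k(t_0))$. On $\Lambda'$ the relation (\ref{Q}) becomes $Q=W+y-yP'$, where
\[
W_j(t)=Q_j(t_0)-b_j(t-t_0)+\xi_j(t)-\xi_j(t_0)-\sum_{k\notin\Lambda'}y_k(t)p_{kj}.
\]
Fix $t$. Let $L_j$ and $y_j^*$ be the suprema of $(-W_j)^+$ and of $y_j$ over $[t_0,t]$. For $j\in\Lambda'$ the continuous function $y_j$ strictly decreases while $j$ is busy. So if $y_j^*>0$, this value is approached at moments when $Q_j=0$. It follows that $y^*\le L+y^*P'$, and so $y(t)\le L\sum_n(P')^n$. Since $w-P'w\ge0$ on $\Lambda'$, we get
\[
\sum_{j\in\Lambda'}Q_j(t)w_j\le\sum_{j\in\Lambda'}(W_j(t)+L_j)w_j.
\]
Now $W_j(t)+L_j$ is the larger of $W_j(t)$ and $\sup_{t_0\le s\le t}[W_j(t)-W_j(s)]$. The functions $y_k$ with $k\notin\Lambda'$ are non-decreasing. So the second quantity is at most $Z_j(t)$, and so is the first, as soon as $b_j(t-t_0)\ge2Q_j(t_0)$.
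\end{proof}

By (\ref{sum}) there is a column vector $f^0>0$ with $\sum_k(Gf^0)_k/b_k<\infty$. Put $f=\sum_n2^{-n}P^nf^0$ and $g=Gf\le2Gf^0$. Then
\[
Pf\le2f,\qquad g-Pg=f,\qquad\sum_kg_k/b_k<\infty,\qquad\sum_kg_k<\infty.
\]
For a state $x=(q_k,r_k)_{k\in I}$ let $V(x)=\sum_kq_kg_k$. If a service at $i$ has weight $f_i$, then $V(x)$ is the mean total weight of the services which the present customers have yet to complete. For $V(x)<\infty$ the balance of customers gives
\begin{equation}
\psi(x,t):=\E_xV(X(t))=V(x)+t\sum_kv_kg_k-\sum_kf_k\,\E_xD_k(t). \label{psi}
\end{equation}
Put $\Delta(x,t)=\psi(x,t)-\psi(0,t)$, where $0$ is the empty state. For a fresh state $n$ with finitely many customers, $\Delta(n,t)$ denotes the average over the first service times. Let $e_k$ stand for one customer at $k$.

\begin{claim}\label{cmp}
Let $V(x)<\infty$.

(a) $\Delta(x,t)\ge\Delta(n,t)\ge0$ whenever $n_k\le(q_k-1)^+$ for all $k$.

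(b) $\Delta(n+e_k,t)\ge p_{kj}\Delta(n+e_j,t)$.

(c) If $x$ has finitely many customers, then
\[
\Delta(q,t)\ge\Delta(x,t)\prod_{k:q_k>0}\Pr(\eta_k\ge r_k).
\]

(d) If $x'$ is obtained from $x$ by emptying a finite set $J$, then
\[
\Delta(x,t)\le\Delta(x',t)+C\sum_{k\in J}(q_k+r_k)g_k.
\]

(e) Let $A$ be finite and $\Gamma=\{q_j=n_j,\ r_j\le s_j\text{ for }j\in A\}$, with $0<s_j<\infty$. Then
\[
\bigl|{\Pr}_x(X(t)\in\Gamma)-{\Pr}_0(X(t)\in\Gamma)\bigr|\le\sum_{j\in A}\frac{4\Delta(x,t)+\Delta(x,t+s_j)}{f_j}.
\]
\end{claim}

\begin{proof}
It is enough to treat the restrictions to finite sets $K$, with $g$ replaced by $\sum_nP_K^nf$. Indeed, by (L) and (\ref{ren}) all the terms on the right of (\ref{psi}) converge as $K\uparrow I$. We apply Claim \ref{col} with common external arrivals, which are white. A customer who turns black at $k$ and stays black completes services of mean total weight $g_k$.

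(a) Start $X$ from $x$ and $Y$ from $n$, all the services of $Y$ being new. Color $n_k$ waiting customers at each $k$ white, and the other initial customers black. The mean weight completed in $X$ by time $t$ exceeds that in $Y$ by at most $V(x)-V(n)$. Now use (\ref{psi}). The case $n=0$ gives $\Delta\ge0$.

(b) Start $X$ from $n+e_k$. The first customer at $k$ is black for one service, and then goes to a destination $\vartheta$ and turns white. All the others are white. Start $Y$ from $n+e_\vartheta$, where $e_\vartheta=0$ in case of exit. Since $g_k=f_k+(Pg)_k$, we obtain $\Delta(n+e_k,t)\ge\E\Delta(n+e_\vartheta,t)$.

(c) With all customers white, Claim \ref{col} shows that $\Delta(x,t)$ is non-decreasing in each $r_k$. Average over the first service times.

(d) Start $X$ from $x'$ and $Y$ from $x$, with the same destinations for the common initial services. The customers are white, but anyone starting a service at $k\in J$ before the time $r_k$ turns black. By (\ref{ren}) the mean number of these at $k$ is at most $C(q_k+r_k)$.

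(e) Use the coupling of (a) with $n=0$. Let $\ell_k(t)\ge0$ be the number of departures from $k$ in $Y$ minus the number of white departures from $k$ in $X$. Let $c_k(t)$ be the number of black departures from $k$ after $t$. Then
\[
\Delta(x,t)=\sum_kf_k\,\E[\ell_k(t)+c_k(t)].
\]
The deficit of white arrivals to $j$ by time $t$ is a non-negative integer, with mean $\sum_kp_{kj}\E\ell_k(t)$. This is at most $2\Delta(x,t)/f_j$, since $p_{kj}f_j\le2f_k$. If the deficit vanishes together with $\ell_j(t)$, $c_j(t)$ and $\ell_j(t+s_j)$, then $Q_j(t)$ and $D_j(t+s_j)-D_j(t)$ are the same in both networks. These quantities determine the event in question.
\end{proof}

\begin{proof}[Proof of Theorem \ref{UN}]
\emph{Finitely many customers are forgotten.} By Claim \ref{apr} with $w=g$, the function $\psi(0,t)$ is bounded. It is non-decreasing, because
\[
\psi(0,t+s)-\psi(0,t)=\E_0\Delta(X(s),t)\ge0.
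\]
Hence $\E_0\Delta(X(1),t)\to0$. Let $n$ be supported on finitely many nodes with $v_k>0$. With positive probability $Q_k(1)\ge n_k+1$ at all these nodes. Indeed, for small $h$ it suffices that $n_k+2$ external customers come to $k$ in $(1-h,1]$, and that the first duration unused at time $1-h$ exceeds $h$. So $\Delta(n,t)\to0$ by Claim \ref{cmp}(a). As all $\lambda_j>0$, every node can be reached from a node with $v_k>0$. Repeated use of Claim \ref{cmp}(b) gives
\begin{equation}
\Delta(n,t)\to0\quad\text{for every finitely supported }n. \label{fin}
\end{equation}

\emph{The state is eventually good.} Fix $\varepsilon>0$. Choose $\delta>0$ such that $\sum_k(g_k\wedge\delta)/b_k\le\varepsilon^2$, and let $\Lambda_0$ be the finite set $\{k:g_k>\delta\}$. Once the initial service at $k$ is over, (\ref{ren}) gives
\[
\E r_k(t)\le u_k\E[(1+\eta_k)\eta_k]\le C,\qquad\Pr(r_k(t)>r)\le u_k\E[1+\eta_k;\ \eta_k>r].
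\]
For $k\in\Lambda_0$ choose $r_k^*$ with $\Pr(\eta_k\ge r_k^*)>0$, so that the last bounds at $r=r_k^*$ sum to at most $\varepsilon$. For bounded $\eta_k$, take the top of the support if it is an atom, and a point close to the top otherwise.

For a finite set $\Lambda\supset\Lambda_0$ call a state \emph{good} if
\[
q_k\le q^*\text{ and }r_k\le r_k^*\text{ on }\Lambda_0,\qquad\sum_{k\in\Lambda\setminus\Lambda_0}(q_k+r_k)g_k\le\varepsilon.
\]
Both $w=g$ and $w=g\wedge\delta$ satisfy $Pw\le w$. By Claim \ref{apr} and Markov's inequality we can fix $q^*$ so that, for every $\Lambda$ and every $x\in\Omega^I$,
\begin{equation}
\limsup_{t\to\infty}{\Pr}_x(X(t)\text{ is not good})\le C\varepsilon. \label{good}
\end{equation}

\emph{Convergence.} Fix $\Gamma$ as in Claim \ref{cmp}(e). By (\ref{fin}) and Claim \ref{cmp}(c), there is a $T$ such that $\Delta(y,t)\le\varepsilon$ for all $t\ge T$ and all good $y$ supported on $\Lambda_0$. Only now choose $\Lambda$, as the set $K$ of property (L) for $A,T,\varepsilon$.

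Let $y$ be good, and let $y'$ be $y$ emptied outside $\Lambda$. By (L), the probabilities of $X(T)\in\Gamma$ from $y$ and from $y'$ differ by at most $2\varepsilon$. By Claim \ref{cmp}(d), $\Delta(y',t)\le C\varepsilon$ for $t\ge T$. So Claim \ref{cmp}(e), the bound (\ref{good}) and the Markov property at time $t-T$ give
\[
\limsup_{t\to\infty}\bigl|{\Pr}_x(X(t)\in\Gamma)-{\Pr}_0(X(T)\in\Gamma)\bigr|\le C_\Gamma\,\varepsilon
\]
for all $x$, with $C_\Gamma$ independent of $\varepsilon$. Thus $\lim_t\Pr_x(X(t)\in\Gamma)$ exists and does not depend on $x$.

From the empty state the laws of $X(t)$ are tight. Indeed, $\E_0Q_k(t)$ and $\E_0r_k(t)$ are bounded, while (\ref{psi}) and the monotonicity of $\psi(0,\cdot)$ give
\[
{\Pr}_0(0<r_k(t)\le s)\le\E_0[D_k(t+s)-D_k(t)]\le Cs/f_k.
\]
So the laws of $X(t)$ converge weakly to one probability measure $\pi$ from every $x$. It is stationary by Claim \ref{inv}. Any stationary distribution equals $\pi$, by dominated convergence.
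\end{proof}

\subsection{Two stationary states}

\begin{theorem}\label{PT}
There is a local GJN on an acyclic graph with finite degrees, in which every route is finite, with the following properties. It satisfies (\ref{open}), (\ref{stand}) and (T$'$), so that the Strong PH holds for its mean-field limit. Yet it has two different stationary distributions, and under both of them each server $i$ is busy with probability $\rho_i$.
\end{theorem}

The network is an infinite chain of logical NOT gates. In each gate a clock keeps a bank of almost saturated servers in step, so that their customers leave in batches. A small admixture of a smooth input does not disturb this. If the same admixture comes in huge batches, the servers work without a pause for a very long time. Their slightly different speeds then put them out of step, and the output becomes smooth. Almost all the customers leaving a gate entered the network at that gate. So no flow comes from infinity, but one bit of information does.

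By a \emph{flow} we now mean a stationary point process on $\mathbb R$, with multiple points allowed, whose long-run rate is a.s. a positive constant. Laws of flows carry the weak topology. Let a flow $\{a_k\}$ feed a server with independent iid service times $\sigma_k$ and load $\rho<1$. By Loynes \cite{L} the server has a stationary regime, with departure times
\begin{equation}
d_k=\sup_{l\le k}(a_l+\sigma_l+\dots+\sigma_k). \label{loy}
\end{equation}
They form a flow of the same rate, and the server is busy for a fraction $\rho$ of the time. Server by server, this defines the stationary regime of a finite underloaded acyclic network with independent input flows. The next claim is a continuity statement of a classical kind, cf. \cite{Bo}.

\begin{claim}\label{cont}
Fix the routing and the input rates of a finite acyclic network. Let the input flows converge weakly to flows of the same rates. Let the service laws converge weakly on $(0,\infty)$, together with their means, and let the limiting loads be less than $1$. Then the flows in the stationary regime and the state at time $0$ converge jointly in law.
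\end{claim}

\begin{proof}
By induction it is enough to treat one server, carrying the other flows and states along. By Skorokhod's representation we may assume that $a_k^n\to a_k$ and $\sigma_k^n\to\sigma_k$ a.s., with the same destinations. Then $\liminf d_k^n\ge d_k$ by (\ref{loy}). So the indicators of being busy satisfy $\liminf\chi^n(t)\ge\chi(t)$ for a.e. $t$. Their means are the loads, which converge. Hence $\E\int|\chi^n-\chi|\,dt\to0$ over bounded intervals.

For large $T$ the limiting server has positive idle time in $[-2T,-T]$ with probability close to $1$. The same then holds for the $n$-th server, when $n$ is large. On that event, for the customers arriving after $-T$, the suprema (\ref{loy}) involve only the arrivals after $-2T$. Thus $d_k^n\to d_k$ in probability for every $k$. Since a.s. no $a_k$ or $d_k$ equals $0$, the states converge too.
\end{proof}

We use two flows of rate $1$. Consider the lattice $M\mathbb Z$ with a uniform random shift. The \emph{batch} flow $\mathsf B_M$ is the sum of $M$ identical copies of it, and the \emph{smooth} flow $\mathsf S_M$ is the sum of $M$ independent copies. As $M\to\infty$, $\mathsf S_M$ tends to the Poisson flow.

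A \emph{gate} of size $M\ge2$ has parameters $\varepsilon\in(0,\frac14)$, $\rho\in(\frac34,1)$, a small $\kappa>0$, and numbers $\tau_1,\dots,\tau_M\in(1,M)$ close to $\tau=\rho M$. It consists of the following servers.
\begin{itemize}
\item The \emph{bank} has $M$ servers with deterministic service times $\tau_1,\dots,\tau_M$. Their merged departures form the output of the gate.
\item The \emph{entrance} receives the input, a flow of rate $1$. Its service is exponential with rate $\varepsilon^{-1/2}$. From it a customer goes to each bank server with probability $\varepsilon/M$, and leaves the network otherwise.
\item The \emph{clock} has an external Poisson inflow of rate $1-\varepsilon$. Its service time takes the values $\tau$ and $\kappa$, with the probabilities that make its load $1-\kappa$. From it a customer goes to a uniformly chosen bank server.
\end{itemize}
Such a clock exists for small $\kappa$, since $(1-\varepsilon)\tau>1$. The bank servers have loads $\rho_l=\tau_l/M<1$, and the output has rate $1$.

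\begin{claim}\label{gate}
Let $M\ge2$, and let $\mathcal U_B$, $\mathcal U_S$ be open neighborhoods of the laws of $\mathsf B_M$, $\mathsf S_M$. There are a gate of size $M$ and a number $M'>M$ such that the input $\mathsf S_{M'}$ gives an output in $\mathcal U_B$, and the input $\mathsf B_{M'}$ gives an output in $\mathcal U_S$.
\end{claim}

\begin{proof}
\emph{The clock.} Its idle periods begin at rate at most $\kappa$. So it is busy throughout $[0,T]$ with probability at least $1-\kappa(1+T)$. Given that it is busy at time $0$, its remaining service time has density $\Pr(\eta>s)/\E\eta$, which tends to the uniform density on $[0,\tau]$ as $\kappa\to0$. Hence its output tends to the \emph{ideal clock flow}. This consists of iid geometric batches of mean $(1-\varepsilon)\tau$, placed on a uniformly shifted lattice of step $\tau$.

\emph{Poisson input.} Suppose first that the clock flow is ideal and that all $\tau_l=\tau$. By Burke's theorem \cite{Bu}, the stationary output of an $M/M/1$ queue is Poisson. So each bank server gets from the entrance a Poisson flow of rate $\varepsilon/M$, independent of the clock. A departure is off the lattice only if its busy period was opened by such a customer. These busy periods begin at rate $(1-\rho)\varepsilon/M$. Each service in them covers exactly one lattice point, so the numbers of arrivals during successive services are iid with mean $\rho$. Thus such a period contains $1/(1-\rho)$ services on average.

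It follows that the departures of the whole bank off the lattice have rate exactly $\varepsilon$. The others have rate $1-\varepsilon$, and there are at most $M$ of them at each lattice point. So the output is obtained from the lattice flow with batches of size $M$ by adding points at rate $\varepsilon$ and deleting points at rate $1/\rho-1+\varepsilon$. It therefore lies in $\mathcal U_B$ whenever $\varepsilon$ and $1-\rho$ are small enough.

\emph{Batch input.} Now take an actual gate, with $1/\tau_1,\dots,1/\tau_M$ linearly independent over $\mathbb Q$, and the input $\mathsf B_{M'}$. Let $T<T'$. The event $F$ that the entrance is idle throughout $[0,T']$ has probability at least $1-\sqrt\varepsilon-T'/M'$. Let $F_l$ be the event that $F$ occurs and that the bank server $l$ is idle at some moment of $[0,T]$.

On $F_l$, the busy time of $l$ in $[0,T']$ is at most $T$ plus the work sent to $l$ by the clock during $[0,T']$. This work, divided by $T'$, tends in $L^1$ to $(1-\varepsilon)\rho_l<1-\varepsilon$, and its law does not depend on $M'$. The mean idle time of $l$ is $(1-\rho_l)T'$. Hence $\varepsilon\Pr(F_l)\le1-\rho_l+o(1)$ as $T'\to\infty$, uniformly in $M'$. Letting $M'\to\infty$ and then $T'\to\infty$, we get for every $T$
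\begin{equation}
\limsup_{M'\to\infty}\Pr(\text{some bank server idles in }[0,T])\le\sqrt\varepsilon+\sum_l\frac{1-\rho_l}{\varepsilon}. \label{idle}
\end{equation}

While all the bank servers are busy, the output is a union of arithmetic progressions with steps $\tau_l$. The time shift acts on their phases as a uniquely ergodic linear flow on the torus. Let $\mathsf S'$ be the flow with independent uniform phases. Take a functional $\Phi(\xi)=\exp(-\int\varphi\,d\xi)$, with $\varphi\ge0$ continuous and compactly supported. By stationarity, its expectation equals that of its time average over $[0,T]$. If no bank server idles in $[0,T]$, this average is uniformly close to $\E\Phi(\mathsf S')$ for large $T$. So
\[
\limsup_{M'\to\infty}\bigl|\E\Phi(\text{output})-\E\Phi(\mathsf S')\bigr|
\]
is at most the right side of (\ref{idle}). Such functionals generate the weak topology, and $\mathsf S'\to\mathsf S_M$ as all $\tau_l\to M$.

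\emph{Choice of the parameters.} Choose $\varepsilon$ small, and then $\rho$ so that $M(1-\rho)/\varepsilon$ is small. By Claim \ref{cont} we can choose $\kappa$ small, and $\tau_l$ close to $\tau$ with rationally independent reciprocals, so that the Poisson input still gives an output in $\mathcal U_B$. For large $M'$ the same is true for the input $\mathsf S_{M'}$, again by Claim \ref{cont}. By the previous step, the input $\mathsf B_{M'}$ gives an output in $\mathcal U_S$ for large $M'$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{PT}]
Level $0$ is a single server with service time $1/2$, from which all customers leave. Level $n\ge1$ is a gate of size $M_n$, with parameter $\varepsilon_n$, whose output is the input of level $n-1$. We take $M_1=2$. Let $\pi_n^\pm$ be the stationary law of the state of the levels $0,\dots,n$ when level $n$ is fed by $\mathsf B_{M_{n+1}}$ if $\pm(-1)^n=1$, and by $\mathsf S_{M_{n+1}}$ otherwise. A direct computation gives
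\[
\pi_0^+(q_0=2)=\tfrac14,\qquad\pi_0^-(q_0=2)=\tfrac12\int_0^1\bigl(\tfrac12-s\bigr)^+ds=\tfrac1{16}.
\]

Suppose that the levels $0,\dots,n$ and the size $M_{n+1}$ are chosen. For each $m\le n$ we keep a fixed complete metric for weak convergence on the levels $0,\dots,m$. By Claims \ref{cont} and \ref{gate} we can choose the gate $n+1$ and the size $M_{n+2}$ so that, for both signs and all $m\le n$, the marginals of $\pi_{n+1}^\pm$ and $\pi_n^\pm$ are within $2^{-n}/100$. We require the same of the probabilities of $\{q_0=2\}$. Then the laws $\pi_n^\pm$, extended by empty queues, converge weakly to laws $\pi^\pm$ on $\Omega^I$, and $\pi^+\ne\pi^-$.

The bank servers have service times greater than $1$, so for $h=1$ no arrow leaves them. Hence the network is local. Moreover, the evolution of finitely many nodes on $[0,t]$ involves only a non-random finite number of levels. So for $\varphi$ as in Claim \ref{inv} and all large $n$ we have $\pi_n^\pm(\mathcal P_t\varphi)=\pi_n^\pm(\varphi)$. Thus both $\pi^\pm$ are stationary.

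The vector $\lambda=vG$ gives the input of level $n$ the rate
\[
(1-\varepsilon_{n+1})+\varepsilon_{n+1}(1-\varepsilon_{n+2})+\dots=1.
\]
So its loads are those used above, and (\ref{stand}) holds. The probabilities of being busy equal these loads under $\pi_n^\pm$ on the levels $0,\dots,n$, and hence under $\pi^\pm$. All routes are finite, which gives (\ref{open}).

Finally, let $d$ be as in (T$'$), and let $d^n$ be its value at the entrance of level $n$. At the clocks $d=0$, since no node feeds them. Therefore
\[
d^n\le\varepsilon_{n+1}d^{n+1}\le\varepsilon_{n+1}\bigl(1+\varepsilon_{n+1}^{-1/2}\bigr)\le1.
\]
So the sequence $d^n$ is bounded and satisfies $d^n\le d^{n+1}/4$. It vanishes, and then $d\le dP$ gives $d=0$.
\end{proof}

\end{document}
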